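# Maximizing the distance to a far point over an intersection of equal $\ell_p$ balls: the sharp error rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over an intersection of Euclidean balls of radius $R$, the distance to a point lying at distance $d>R$ can be maximized by convex programming. We determine what remains of this fact in the $\ell_p$ norm, $1<p<\infty$, $p\ne2$. In dimension at least three, no distance is large enough to exclude local maxima that are not global. For $d\ge R$ their error is at most a constant times $R(R/d)^{\alpha}$, where $\alpha=\min\{2p-2,\,p+2\}/|p-2|$. This is sharp when the dimension is unrestricted, and we also find the exact order in every dimension $n\ge3$. For rational $p$, and given a ball inside the intersection, this accuracy can be reached in polynomial time. Reaching a small constant multiple of it is NP-hard when $n$ and $d/R$ are part of the input.

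## 1. Introduction

In this paper we study the limits of a theorem of Costandin, Gavrea and Costandin [4]. They maximize the Euclidean distance to a point $c$ over an intersection of balls of radius $R$. When $c$ is at distance greater than $R$ from the intersection, they reduce this non-convex problem to convex minimization. Without such a hypothesis the Euclidean problem is NP-hard, see [3] and [11], but it remains tractable whenever $c$ lies outside the convex hull of the centers, see [3].

For other norms, Balashov and Ivanov [1] and Ivanov [7] studied the uniqueness of the farthest point from distant points. Their results apply to intersections of equal balls when the unit ball is a *generating set*, meaning that every non-empty intersection of its translates is a Minkowski summand of it. We know of no earlier sharp error bound or hardness result for far points in $\ell_p$.

We show that for $1<p<\infty$, $p\neq 2$, and in dimension at least three, no threshold on the distance works. Moving $c$ away only reduces the error of local maximization, and we find the worst-case order of this error in terms of the distance and the dimension (Theorem 2.9). In unrestricted dimension the error decays with the exponent
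$$
\alpha=\frac{\min\{2p-2,\;p+2\}}{|p-2|},
$$
which tends to infinity as $p\to2$ and changes form at $p=4$.

We then show that the same order is the limit of polynomial-time approximation unless P = NP (Theorem 2.10). Here $p$ is rational and the distance grows at least as a positive power of the dimension. In particular, the inclusion problem solved in [4] becomes coNP-hard in $\mathbb R^n$ even at distance $2^nR$.

Some of our tools are known. The algorithm is the generalized power method of [8], and inequality (2.3) below is a coordinatewise form of the scaling inequality of [9]. Norm maximization over polytopes is a classical hard problem [10], [2], and facets are replaced by equal Euclidean balls in [3]. The new ingredients are the curvature estimate of Lemma 2.2 and the construction of Lemma 2.6, which attains it.

Throughout, $p\in(1,\infty)\setminus\{2\}$ is fixed, $\|\cdot\|$ is the $\ell_p$ norm, and $\overline B(u,r)$ is the closed $\ell_p$ ball. The constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$. We put
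$$
J(a)=\big(|a_i|^{p-1}\operatorname{sgn}a_i\big)_i,\qquad \Delta_a(y)=\|a+y\|^p-\|a\|^p-pJ(a)^Ty .
$$
Thus $pJ$ is the gradient of $\|\cdot\|^p$, we have $J(a)^Ta=\|a\|^p$, and the dual norm of $J(a)$ is $\|a\|^{p-1}$.

### 1.1. The problem and its error rate

By scaling we take $R=1$. An *instance* consists of points $c,c^1,\dots,c^m\in\mathbb R^n$ such that $\mathcal C=\bigcap_k\overline B(c^k,1)$ has non-empty interior. (Otherwise $\mathcal C$ has at most one point.) We write
$$
d=\min_{x\in\mathcal C}\|x-c\|,\qquad V=\max_{x\in\mathcal C}\|x-c\|,
$$
and call $V-\|x-c\|$ the *error* of a point $x\in\mathcal C$. To pass between distances and their $p$-th powers we use
$$
ps^{p-1}(t-s)\le t^p-s^p\le pt^{p-1}(t-s),\qquad 0\le s\le t. \tag{1.1}
$$

For $D\ge1$ define
$$
E(n,D)=\begin{cases}
D^{-\alpha}, & 1<p<2,\\[2pt]
\min\big\{nD^{-\frac{p(p-1)}{p-2}},\ D^{-\alpha}\big\}, & 2<p\le4,\\[2pt]
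\min\big\{nD^{-\frac{p(p-1)}{p-2}},\ n^{\frac{p-4}{p-2}}D^{1-p},\ D^{-\alpha}\big\}, & p>4.
\end{cases}
$$
This function decreases in $D$. It is at most $D^{-\alpha}$, with equality when $n\ge D^p$.

The proofs use another form of $E$. For real $T\ge1$ let
$$
\Gamma(T,D)=\begin{cases}D^{-\frac{p(p-1)}{2-p}},&p<2,\\[2pt] T\,\max\{T,D^{p-1}\}^{-\frac2{p-2}},&p>2.\end{cases}
$$
Then
$$
D^{p-1}E(n,D)=\max\big\{\Gamma(T,D)\ \big|\ 1\le T\le\min\{n,D^p\}\big\}. \tag{1.2}
$$
For $p<2$ this is immediate. For $p>2$, the function $\Gamma$ is linear in $T$ up to $D^{p-1}$ and equals $T^{(p-4)/(p-2)}$ afterwards. The maximum is therefore attained at $T^\star=\min\{n,D^{p-1}\}$ if $p\le4$ and at $T^\star=\min\{n,D^p\}$ if $p>4$, which gives (1.2). Since $\Gamma(T,D)/T$ does not increase with $T$, we also have
$$
\Gamma(T,D)\ge\tfrac16D^{p-1}E(n,D)\quad\text{if } p<2,\text{ or if } p>2\text{ and } T^\star/6\le T\le T^\star. \tag{1.3}
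$$

## 2. Main results

We first bound the error of a point by the progress that one linear maximization can make from it. We then construct instances that attain the bound, and finally we turn to complexity.

### 2.1. An upper bound on the error

The first lemma is standard.

**Lemma 2.1.** *One has $\Delta_a(y)\asymp\sum_{i:\,y_i\ne0}(|a_i|+|y_i|)^{p-2}y_i^2$. In particular:*

1. *If $p>2$, then $\Delta_a(y)\asymp\sum_i\big(|a_i|^{p-2}y_i^2+|y_i|^p\big)$.*
2. *If $p<2$, then $\Delta_a(y)\lesssim\|y\|^p$. If also $\|a\|\le1$ and $\|y\|\le2$, then $\Delta_a(y)\gtrsim\|y\|^2$.*

*Proof.* For the first claim it suffices to treat one coordinate. For $a=0$ the two sides are equal. Otherwise homogeneity and symmetry reduce us to $a=1$. The ratio of the two sides is then continuous and positive for $y\neq0$. It tends to $p(p-1)/2$ as $y\to0$ and to $1$ as $|y|\to\infty$, so it is bounded above and away from zero.

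Only the last inequality needs a further argument. If $\Sigma$ denotes the sum in the statement, Hölder's inequality gives
$$
\|y\|^p\le\Sigma^{p/2}\Big(\sum_i(|a_i|+|y_i|)^p\Big)^{(2-p)/2}\lesssim\Sigma^{p/2}.\qquad\square
$$

The next lemma compares the curvature of the objective with that of the active constraints.

**Lemma 2.2.** *Let $w\in\mathbb R^n$ and $\rho=\|w\|\ge1$. Suppose that $J(w)=\sum_k\lambda_kJ(a^k)$ with $\lambda_k\ge0$ and $\|a^k\|=1$, and put $Q(y)=\sum_k\lambda_k\Delta_{a^k}(y)$. Then, for $\|y\|,\|y'\|\le2$,*
$$
\Delta_w(y-y')\le Q(y)+Q(y')+O\big(\rho^{p-1}E(n,\rho)\big).
$$

*Proof.* Let $\Lambda=\sum_k\lambda_k$. Taking dual norms gives $\Lambda\ge\rho^{p-1}$. Define
$$
G(y)=C\|y\|^p\quad(p<2),\qquad G(y)=C\sum_i\big(|w_i|^{p-2}y_i^2+|y_i|^p\big)\quad(p>2).
$$
By Lemma 2.1 we can choose $C=C(p)$ so that $\Delta_w(y-y')\le G(y)+G(y')$. It remains to show that $G(y)-Q(y)\lesssim\rho^{p-1}E(n,\rho)$ for $\|y\|\le2$.

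If $p<2$, Lemma 2.1 gives $Q(y)\ge\kappa\rho^{p-1}\|y\|^2$ for some $\kappa=\kappa(p)>0$. Hence
$$
G(y)-Q(y)\le\max_{s\ge0}\big(Cs^p-\kappa\rho^{p-1}s^2\big)\lesssim\rho^{-\frac{p(p-1)}{2-p}}=\rho^{p-1}E(n,\rho).
$$

Now let $p>2$. For some $\kappa=\kappa(p)>0$,
$$
Q(y)\ge\kappa\sum_i\big(\mu_iy_i^2+\Lambda|y_i|^p\big),\qquad\text{where }\ \mu_i=\sum_k\lambda_k|a^k_i|^{p-2}.
$$
If $\kappa\rho^{p-1}<2C$, then $\rho\lesssim1$. Hölder's inequality then gives $G(y)\lesssim1\lesssim\Gamma(1,\rho)$, and (1.2) finishes the proof. So we may assume that $\kappa\Lambda\ge2C$.

Let $I=\{i\mid\kappa\mu_i<C|w_i|^{p-2}\}$. The coordinates outside $I$ make a non-positive contribution to $G-Q$. Maximizing over each remaining coordinate, we get
$$
G(y)-Q(y)\le\sum_{i\in I}\Big(C|w_i|^{p-2}y_i^2-\frac{\kappa\Lambda}2|y_i|^p\Big)\lesssim\Lambda^{-\frac2{p-2}}\sum_{i\in I}|w_i|^p. \tag{2.1}
$$

We bound the last sum in three ways. First, it is at most $\rho^p$. Second, for $i\in I$ we have $w_i\ne0$ and
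$$
|w_i|^{p-1}\le\sum_k\lambda_k|a_i^k|^{p-1}\le\mu_i\lesssim|w_i|^{p-2}.
$$
So $|w_i|\lesssim1$, and the sum is $O(n)$. Third, the Cauchy–Schwarz inequality gives, for $i\in I$,
$$
|w_i|^{2p-2}\le\mu_i\sum_k\lambda_k|a_i^k|^p\lesssim|w_i|^{p-2}\sum_k\lambda_k|a_i^k|^p .
$$
Dividing by $|w_i|^{p-2}$ and summing over $I$ shows that the sum is $O(\Lambda)$.

Put $T=\min\{\rho^p,n,\Lambda\}\geq 1$. Since $\Lambda\ge\max\{T,\rho^{p-1}\}$, the right side of (2.1) is $O(\Gamma(T,\rho))$. Now apply (1.2). $\square$

For $x\in\mathcal C$ define
$$
\psi(x)=\max_{z\in\mathcal C}\ pJ(x-c)^T(z-x)\ge0 .
$$

**Lemma 2.3.** *If $d\ge1$, then every $x\in\mathcal C$ satisfies*
$$
V^p-\|x-c\|^p\le2\psi(x)+O\big(d^{p-1}E(n,d)\big). \tag{2.2}
$$

*Proof.* Let $w=x-c$, and let $x^+$ attain the maximum defining $\psi(x)$. Since $\mathcal C$ has an interior point, the Karush–Kuhn–Tucker conditions hold at $x^+$. They give $J(w)=\sum_k\lambda_kJ(a^k)$ with $\lambda_k\ge0$, where $a^k=x^+-c^k$ and the sum runs over the indices with $\|a^k\|=1$.

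For these indices and any $z\in\mathcal C$,
$$
1\ge\|z-c^k\|^p=1+pJ(a^k)^T(z-x^+)+\Delta_{a^k}(z-x^+).
$$
Multiplying by $\lambda_k$ and summing, we obtain
$$
Q(z-x^+)\le pJ(w)^T(x^+-z). \tag{2.3}
$$

Let $z$ be a farthest point and $\rho=\|w\|$. Apply Lemma 2.2 with $y=z-x^+$ and $y'=x-x^+$, and then apply (2.3) to both $z$ and $x$:
$$
\begin{aligned}
V^p-\rho^p&=pJ(w)^T(z-x)+\Delta_w(z-x)\\
&\le pJ(w)^T\big[(z-x)+(x^+-z)+(x^+-x)\big]+O\big(\rho^{p-1}E(n,\rho)\big).
\end{aligned}
$$
The first term equals $2\psi(x)$. Since $d\le\rho\le d+2\le3d$, the second is $O(d^{p-1}E(n,d))$. $\square$

**Remark 2.4.** For $p=2$ one has $\Delta_w(y)=\|y\|^2\le\Lambda\|y\|^2=Q(y)$. At a local maximizer we may take $x^+=x$, and (2.3) shows that it is global as soon as $d\ge1$. This recovers the threshold of [4]. For $p>2$, the usual smoothness and convexity bounds $\Delta_w(y)\lesssim\rho^{p-2}\|y\|^2$ and $Q(y)\gtrsim\rho^{p-1}\|y\|^p$ would give only the exponent $p/(p-2)$, which is smaller than $\alpha$.

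### 2.2. Instances that attain the bound

We begin by imitating a half-space with a unit ball. Let $\|a\|=1$, $\beta\ge0$ and $\epsilon>0$. We denote by $W(a,\beta,\epsilon)$ any ball $\overline B(\hat c,1)$ whose center satisfies
$$
\|\hat c-(\beta+2\epsilon-1)a\|\le\epsilon/2 .
$$
This freedom allows us to take $\hat c$ rational.

**Lemma 2.5.** *There is a constant $C_0=C_0(p)>0$ such that the following hold.*

1. *Every $x\in W(a,\beta,\epsilon)$ satisfies $J(a)^Tx\le\beta+3\epsilon$.*
2. *Let $\max\{\beta,\epsilon\}\le\xi\le1$. Suppose that $J(a)^Tx\le\beta$, that $|x_i|\le\xi|a_i|$ whenever $a_i\ne0$, and that $C_0\xi^2+\sum_{i:\,a_i=0}|x_i|^p\le\epsilon$. Then $\|x-\hat c\|\le1-\epsilon/2$.*

*Proof.* The first claim follows from $J(a)^Tx\le J(a)^T\hat c+1$.

For the second, put $y=x-(\beta+2\epsilon)a$. If $a_i\ne0$, then $|y_i|\le4\xi|a_i|$, so by Lemma 2.1 coordinate $i$ contributes at most $C_0\xi^2|a_i|^p$ to $\Delta_a(y)$, for a suitable $C_0$. If $a_i=0$, it contributes $|x_i|^p$. Thus $\Delta_a(y)\le\epsilon$. Since $J(a)^Ty\le-2\epsilon$,
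$$
\|x-(\beta+2\epsilon-1)a\|^p=\|a+y\|^p\le1-2p\epsilon+\epsilon\le1-p\epsilon\le(1-\epsilon)^p .
$$
The triangle inequality completes the proof. $\square$

Call a polytope $P\subseteq\mathbb R^T$ *admissible* if it is given by a list of inequalities $g^Tz\le b$ such that:

- each $g$ has entries in $\{0,\pm1\}$, of which one, two or three are non-zero;
- each $b$ belongs to $\{0,\frac12,1\}$;
- the list includes $\pm z_j\le1$ for all $j$.

In particular $0\in P$. We put
$$
\sigma=\min\{p,2\},\qquad\Phi(z)=\frac1T\sum_{j=1}^T|z_j|^\sigma,\qquad
\theta=\begin{cases}\frac{p(p-1)^2}{2-p},&p<2,\\ p,&p>2.\end{cases}
$$
The next lemma reproduces the maximization of $\Phi$ over $P$ inside an instance with a far point.

**Lemma 2.6.** *Let $0<\eta<1$ and $D\ge1$, and let $P\subseteq\mathbb R^T$ be admissible with $T\le D^\theta$. There are an instance in $\mathbb R^{2T+1}$ with $D\le d\le V\lesssim D$, linear maps $\iota:\mathbb R^T\to\mathbb R^{2T+1}$ and $\pi:\mathbb R^{2T+1}\to\mathbb R^T$ with $\pi\iota=\mathrm{id}$, and a number $M>0$, such that*
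$$
F(x)=\frac{\|x-c\|^p-\|c\|^p}{M}
$$
*has the following properties.*

1. *If $z\in P$, then $\iota z\in\mathcal C$ and $F(\iota z)\ge\Phi(z)-\eta$.*
2. *If $x\in\mathcal C$, then $g^T\pi x\le b+\eta$ for every inequality of $P$, and $F(x)\le\Phi(\pi x)+\eta$.*

*The ratio $M/\Gamma(T,D)$ depends only on $p$ and $\eta$. For rational $p$, fixed $\eta$ and integer $D$, a rational such instance, together with a rational ball inside $\mathcal C$, can be computed in time polynomial in $T$ and $\log D$.*

*Proof.* Let $\gamma>0$ be a small rational number, to be chosen in terms of $p$ and $\eta$. Implied constants do not depend on $\gamma$, and $o(1)$ refers to $\gamma\to0$, uniformly in $T$, $D$, $P$ and $x$.

Write points as $x=(t,y,y')\in\mathbb R\times\mathbb R^T\times\mathbb R^T$. Set
$$
h=\begin{cases}\gamma\,(2T)^{-1/p}D^{-\frac{p-1}{2-p}},&p<2,\\[2pt] \gamma^2\max\{T,D^{p-1}\}^{-\frac1{p-2}},&p>2,\end{cases}
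\qquad \iota z=(0,hz,-hz),\qquad\pi x=y/h .
$$
Let $S=2Th^p$, so that $\|\iota z\|^p\le S$ for $z\in P$, and let $\epsilon_1=9C_0h^2+S$.

If $p>2$, then $Th^{p-2}\le1$, so $S\le2h^2$ and $\epsilon_1\lesssim h^2$. If $p<2$, the hypothesis $T\le D^\theta$ gives
$$
S/h=(2T)^{1/p}\gamma^{p-1}D^{-\frac{(p-1)^2}{2-p}}\le2\gamma^{p-1}.
$$
In both cases $h$, $S$ and $\epsilon_1/h$ are $o(1)$.

*The balls that describe $P$.* Consider the inequalities $g^Ty\le bh$, one for each inequality of $P$, together with $\pm(y_j+y_j')\le0$ for all $j$. Each has the form $v^Tx\le bh$, where $v$ has $l\le3$ non-zero entries, all equal to $\pm1$. For each of them we take the ball $W(a,\beta,\epsilon_1)$ with
$$
a=l^{-1/p}v,\qquad J(a)=l^{-(p-1)/p}v,\qquad\beta=l^{-(p-1)/p}bh .
$$
By Lemma 2.5(2) with $\xi=3h$, these balls contain $\iota P$ when $\gamma$ is small. By Lemma 2.5(1), every point in their intersection satisfies
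$$
g^T\pi x\le b+9\epsilon_1/h,\qquad|y_j+y'_j|\le9\epsilon_1 . \tag{2.4}
$$
For small $\gamma$ this proves the first claim in property 2, and it gives $|y_j|,|y_j'|\le2h$. Since $|\cdot|^\sigma$ is Lipschitz on $[-2,2]$, it also gives
$$
\frac1{2Th^\sigma}\sum_j\big(|y_j|^\sigma+|y_j'|^\sigma\big)=\Phi(\pi x)+o(1). \tag{2.5}
$$

We now add one or two balls that contain $\iota P$ and bound $t$ from above. We will then have $0\in\mathcal C$, and hence $\|x\|\le2$ on $\mathcal C$. The first coordinate of $c$ will be $-(D+2)$, which ensures $d\ge D$. Put $U(t)=(D+2+t)^p-(D+2)^p$.

*The case $p<2$.* Let $\nu=(4T)^{-1/p}$ and $\xi=h/\nu=(2S)^{1/p}$. Add the two balls $W(a^\pm,0,C_0\xi^2)$, where
$$
a^\pm=(2^{-1/p},\ \pm\nu\mathbf 1,\ \pm\nu\mathbf 1)
$$
has the same sign in both blocks. Since $J(a^\pm)^T\iota z=0$, Lemma 2.5(2) shows that both balls contain $\iota P$. Adding the two inequalities given by Lemma 2.5(1), we get $t\lesssim S^{2/p}$ on $\mathcal C$.

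Take $c=-(D+2,0,0)$ and $M=S=\gamma^p\,\Gamma(T,D)$. Then $V\le D+4$. By (2.5), on $\mathcal C$ we have
$$
F(x)=\frac{U(t)}M+\Phi(\pi x)+o(1), \tag{2.6}
$$
and $U(t)/M\lesssim D^{p-1}S^{(2-p)/p}=\gamma^{2-p}$.

*The case $p>2$.* Add the ball $W((1,0,0),0,2S)$. By Lemma 2.5 with $\xi=2S$, it contains $\iota P$ and forces $t\le6S$. Take
$$
c=-(D+2,\ \gamma\mathbf 1,\ \gamma\mathbf 1),\qquad M=p(p-1)T\gamma^{p-2}h^2=p(p-1)\gamma^{p+2}\,\Gamma(T,D).
$$
Since $T\le D^p$, we have $V\le\|c\|+2\lesssim D$.

On $\mathcal C$ we have $|y_j|,|y_j'|\le2h\le2\gamma^2\le\gamma/2$. Taylor's formula gives
$$
(\gamma+y_j)^p+(\gamma+y_j')^p-2\gamma^p=p\gamma^{p-1}(y_j+y_j')+\tfrac{p(p-1)}2\gamma^{p-2}\big(y_j^2+y_j'^2\big)+O(\gamma^{p-3}h^3).
$$
The first term on the right is $O(\gamma^{p-1}h^2)$, by (2.4) and $\epsilon_1\lesssim h^2$. So is the last term, because $h\le\gamma^2$. Summing over $j$, dividing by $M$ and using (2.5), we obtain (2.6) again. This time
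$$
U(t)/M\lesssim D^{p-1}S/M\lesssim D^{p-1}(h/\gamma)^{p-2}\le\gamma^{p-2}.
$$

In both cases $U(t)/M$ vanishes on $\iota P$ and is bounded above by $o(1)$ on $\mathcal C$. Hence (2.6) gives properties 1 and 2 once $\gamma$ is small enough.

Finally, there are $O(T^3)$ balls. For fixed $\gamma$, each tolerance $\epsilon$ used above is at least inverse polynomial in $T$ and $D$. For rational $p$, suitable rational centers can therefore be computed in polynomial time. Lemma 2.5(2) at $x=0$ shows that each center has norm at most $1-\epsilon/2$, which provides a ball about the origin inside $\mathcal C$. $\square$

**Remark 2.7.** The construction explains the change at $p=4$. For $p>2$, the point $c$ is far from $\mathcal C$, but its projection on each of the $T$ planes $(y_j,y_j')$ is close to that of $\mathcal C$. Each plane contributes about $h^2$ to the objective. The ball bounding $t$ requires $h^{p-2}\lesssim D^{1-p}$, while the other balls require $h^{p-2}\lesssim1/T$. Beyond $T=D^{p-1}$ the total contribution is $T^{1-2/(p-2)}$, so additional planes help exactly when $p>4$.

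One more lemma lets us increase the dimension.

**Lemma 2.8.** *Given an instance with $d\ge1$, append zero coordinates to $c$ and to all the centers. Then $d$ and $V$ do not change. If $\bar x$ is a local maximizer of the old instance, then $(\bar x,0)$ is a local maximizer of the new one.*

*Proof.* The new feasible set contains $\mathcal C\times\{0\}$. Let $(x,v)$ be any of its points and put $s=\|v\|^p$. Then $\|x-c^k\|\le(1-s)^{1/p}\le1-s/p$ for all $k$. Hence both $x$ and
$$
\tilde x=x+\frac sp\,\frac{x-c}{\|x-c\|}
$$
belong to $\mathcal C$. By (1.1) and $\|x-c\|\ge1$,
$$
\|x-c\|^p\le\|(x,v)-(c,0)\|^p=\|x-c\|^p+s\le\|\tilde x-c\|^p .
$$
This proves the claims about $d$ and $V$. The last claim follows because $\tilde x\to\bar x$ as $(x,v)\to(\bar x,0)$. $\square$

We can now state the first **main result**.

**Theorem 2.9.** *Let $1<p<\infty$, $p\neq2$. There are constants $A_0,A_1>0$, depending only on $p$, such that the following hold for all $n\ge3$ and $D\ge1$.*

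1. *In every instance in $\mathbb R^n$ with $d\ge D$, every local maximizer of $\|x-c\|$ over $\mathcal C$ has error at most $A_1E(n,D)$.*
2. *Some instance in $\mathbb R^n$ with $d\ge D$ has a local maximizer with error at least $A_0E(n,D)$.*

*Proof.* A local maximizer $x$ satisfies $\psi(x)=0$, because $\mathcal C$ is convex. Part 1 now follows from Lemma 2.3, (1.1) and the monotonicity of $E$.

For part 2, take $T=1$ if $p<2$, and $T=\max\{1,\lfloor T^\star/3\rfloor\}$ if $p>2$. Then $2T+1\le n$ and $T\le D^\theta$, and (1.3) applies. Let $P$ be given by
$$
\pm z_j\le1\quad(j\ge1),\qquad -z_1\le\tfrac12,\qquad\pm(z_j-z_1)\le0\quad(j\ge2).
$$
This is the segment from $-\frac12\mathbf 1$ to $\mathbf 1$. Apply Lemma 2.6 with $\eta=1/16$, and let $\bar x$ maximize $F$ over $\{x\in\mathcal C\mid(\pi x)_1\le0\}$.

Comparison with $\iota(-\frac12\mathbf 1)$ gives $F(\bar x)\ge2^{-\sigma}-\eta\ge3/16$. On the other hand, if $x\in\mathcal C$ and $(\pi x)_1=0$, then every coordinate of $\pi x$ has absolute value at most $\eta$, so $F(x)\le2/16$. Hence $(\pi\bar x)_1<0$, and $\bar x$ is a local maximizer over $\mathcal C$.

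Every coordinate of $\pi\bar x$ has absolute value at most $\frac12+2\eta$. Thus $F(\bar x)\le11/16$, whereas $F(\iota\mathbf 1)\ge15/16$. By (1.1) and (1.3),
$$
V-\|\bar x-c\|\ge\frac{M}{4pV^{p-1}}\gtrsim E(n,D).
$$
Lemma 2.8 carries the example to $\mathbb R^n$. $\square$

For example, when $p=4$ the worst error has order $D^{-6}$ in $\mathbb R^3$ and order $D^{-3}$ in unrestricted dimension.

### 2.3. Complexity analysis

In this subsection $p$ is a fixed rational number. An input consists of a rational instance and a rational ball $\overline B(x^0,r_0)\subseteq\mathcal C$ with $r_0>0$. We use two published results.

**(GLS)** Suppose a convex body is given by a weak membership oracle, together with a ball inside it and a ball containing it. Then the weak optimization problem for linear functions over it can be solved in oracle-polynomial time [6, Section 4.3].

**(F)** Consider CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some $\tau\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\tau$ fraction of the clauses [5, Section 2.1].

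**Theorem 2.10.** *Let $p\in(1,\infty)\setminus\{2\}$ be rational. There are constants $A_0,A_1>0$, depending only on $p$, such that the following hold.*

1. *For inputs with $d\ge1$, a point of $\mathcal C$ with error at most $A_1E(n,d)$ can be computed in polynomial time.*
2. *Let $D(n)$ be an integer-valued function, computable in time polynomial in $n$, with $D(n)\ge n^\delta$ for some fixed $\delta>0$. On inputs in $\mathbb R^n$ with $d\ge D(n)$, it is NP-hard to approximate $V$ within additive error $A_0E(n,D(n))$.*

*In particular, on inputs with $d\ge1$, error $A_1d^{-\alpha}$ is achievable in polynomial time, while error $A_0d^{-\alpha}$ is NP-hard.*

*Proof of part 1.* Choose a rational $\epsilon\in(0,E(n,d)]$ of polynomial length. This is possible because $E(n,d)$ is at least a fixed negative power of $d$, and $d\le\|x^0-c\|$.

Weak membership in $\mathcal C$ is decided by approximating $m$ norms, so (GLS) applies. A slight contraction towards $x^0$ makes nearly feasible points feasible and moves feasible points into the interior. Hence, given $x^j\in\mathcal C$, we can compute in polynomial time a rational $x^{j+1}\in\mathcal C$ with
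$$
pJ(x^j-c)^T(x^{j+1}-x^j)\ge\psi(x^j)-\epsilon .
$$
Rounding to a fixed grid before the contraction keeps the length of the iterates bounded by a polynomial independent of $j$.

Let $e_j=V^p-\|x^j-c\|^p$, and let $H=O(d^{p-1}E(n,d))$ bound the last term in (2.2). Convexity of $\|\cdot\|^p$ and Lemma 2.3 give
$$
e_{j+1}\le e_j-\psi(x^j)+\epsilon\le\tfrac12e_j+\tfrac12H+\epsilon .
$$
Therefore $e_j\le2^{-j}V^p+H+2\epsilon$. After polynomially many steps $e_j\le H+3\epsilon$, and (1.1) shows that the error is $O(E(n,d))$.

*Proof of part 2.* Take a formula as in (F) with $N\ge3$ variables. Let $n=N^K$ and $D=D(n)$, where $K$ is a large integer depending only on $p$ and $\delta$.

- If $p<2$, choose $K$ so that $3N\le n$ and $N\le D^\theta$, and put $T=N$.
- If $p>2$, choose $K$ so that $3N\le T^\star$, and let $T$ be the largest multiple of $N$ not exceeding $T^\star/3$.

In both cases $2T+1\le n$ and $T\le D^\theta$, and (1.3) applies. Replace the formula by $T/N$ disjoint copies of itself. The new formula has $T$ variables and $5T/3$ clauses, and it satisfies the same promise.

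Represent the literals of variable $j$ by $z_j$ and $-z_j$. Let $P$ be given by $\pm z_j\le1$ and by one inequality
$$
-\big(\ell_1(z)+\ell_2(z)+\ell_3(z)\big)\le1
$$
for each clause with literals $\ell_1,\ell_2,\ell_3$. Apply Lemma 2.6 with $\eta=\tau/15$.

If the formula is satisfiable, then $P$ contains a point of $\{\pm1\}^T$. Hence $\max_{\mathcal C}F\ge1-\eta$.

Suppose instead that every assignment falsifies at least $5\tau T/3$ clauses, and let $x\in\mathcal C$. All right-hand sides in $P$ equal $1$, so $z=\pi x/(1+\eta)$ belongs to $P$. Make variable $j$ true exactly when $z_j\ge0$. In a falsified clause all three values $\ell_i(z)$ are non-positive, so their absolute values sum to at most $1$. Thus the three numbers $1-|z_j|$ belonging to this clause sum to at least $2$. Each variable occurs five times, so
$$
5\sum_j(1-|z_j|)\ge\frac{10\tau T}3,\qquad\text{whence}\qquad\Phi(z)\le\frac1T\sum_j|z_j|\le1-\frac{2\tau}3 .
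$$
It follows that
$$
F(x)\le(1+\eta)^2\Big(1-\frac{2\tau}3\Big)+\eta\le1-\frac{2\tau}3+4\eta=1-6\eta .
$$

We have shown that $V\ge V_1$ in the first case and $V\le V_0$ in the second, where
$$
V_1^p=\|c\|^p+(1-\eta)M,\qquad V_0^p=\|c\|^p+(1-6\eta)M .
$$
Since $\|c\|\lesssim D$ and $M\lesssim D^p$, we have $V_1\lesssim D$. By (1.1) and (1.3),
$$
V_1-V_0\ge3A_0E(n,D) \tag{2.7}
$$
for some $A_0>0$ depending only on $p$.

Lemma 2.8 carries the instance to $\mathbb R^n$, and the inner ball about the origin keeps its radius. The numbers $V_0$ and $V_1$ can be approximated to polynomially many bits in polynomial time. An estimate of $V$ within $A_0E(n,D)$ therefore distinguishes the two cases.

For the last assertion of the theorem, part 1 applies because $E(n,d)\le d^{-\alpha}$. In part 2 take $D(n)=\lceil n^{1/(2p)}\rceil$. For large $K$ we then have $n\ge D^p$, so $d^{-\alpha}\le D^{-\alpha}=E(n,D)$. $\square$

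## 3. An application

The problem at the center of [4] is to decide whether $\mathcal C\subseteq\overline B(c,r)$, that is, whether $V\le r$. Theorem 2.10 determines, up to a constant factor, the margin that such a test needs in $\ell_p$.

**Corollary 3.1.** *Let $p$, $A_0$, $A_1$ and $D(n)$ be as in Theorem 2.10. Consider inputs with $d\ge D(n)$, together with a rational radius $r$.*

1. *Under the promise $|r-V|\ge2A_1E(n,D(n))$, the inclusion $\mathcal C\subseteq\overline B(c,r)$ can be decided in polynomial time.*
2. *Under the promise $|r-V|\ge A_0E(n,D(n))$, deciding it is coNP-hard.*

*In particular, the inclusion problem is coNP-hard even when $d\ge2^n$.*

*Proof.* Let $x$ be the point given by Theorem 2.10(1). Under the first promise, $\|x-c\|$ lies on the same side of $r$ as $V$, at distance at least $A_1E(n,D(n))$ from $r$. A comparison with polynomial precision decides the inclusion.

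For the second claim, use the reduction above with a rational $r$ in the middle third of $[V_0,V_1]$. The promise holds by (2.7), and the inclusion holds exactly when the formula is not satisfiable. For the last claim take $D(n)=2^n$. $\square$

**Remark 3.2.** For $n=3$ the example in Theorem 2.9 uses at most seven balls. If $r^p=\|c\|^p+3M/16$, the set $\mathcal C\setminus\operatorname{int}\overline B(c,r)$ has points on both sides of the plane $(\pi x)_1=0$ and none on it. So the set in which [4] locates its convex minimizer can be disconnected in $\ell_p^3$, however large the prescribed distance $D$ is.

## 4. Conclusion and future work

Among the $\ell_p$ norms with $1<p<\infty$ in dimension at least three, only the Euclidean norm has a distance beyond which every local maximizer is global. For the others, the worst error at distance at least $DR$ has order $R\,E(n,D)$. For rational $p$ and $D\ge n^\delta$, no polynomial-time algorithm improves on this order unless P = NP.

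Our hardness of approximation does not cover bounded or slowly growing $D$, where algorithms may do better than local maximization. We have also not treated $p=1$, nor determined how $A_0$ and $A_1$ behave as $p\to2$.

## References

[1] M. V. Balashov and G. E. Ivanov. On farthest points of sets. *Mat. Zametki* 80(2), 163–170, 2006.

[2] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.* 28, 201–209, 2002.

[3] M. Costandin. On maximizing the distance to a given point over an intersection of balls II. arXiv:2307.13015, 2023.

[4] M. Costandin, B. Gavrea and B. Costandin. Maximizing the distance to a "far enough" point over the intersection of hyper-disks. arXiv:2007.00912, 2020.

[5] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45(4), 634–652, 1998.

[6] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

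[7] G. E. Ivanov. Farthest points and strong convexity of sets. *Mat. Zametki* 87, 2010.

[8] M. Journée, Yu. Nesterov, P. Richtárik and R. Sepulchre. Generalized power method for sparse principal component analysis. *J. Mach. Learn. Res.* 11, 517–553, 2010.

[9] T. Kerdreux, A. d'Aspremont and S. Pokutta. Projection-free optimization on uniformly convex sets. arXiv:2004.11053, 2020.

[10] O. L. Mangasarian and T.-H. Shiau. A variable-complexity norm maximization problem. *SIAM J. Algebraic Discrete Methods* 7, 455–461, 1986.

[11] Y. Xia, M. Yang and S. Wang. Chebyshev center of the intersection of balls: complexity, relaxation and approximation. arXiv:1901.07645, 2019.
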